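# Learning About Many Independent Ads in an Auction: PSPACE-Hardness and an Approximation Scheme

Claude

*Autonomous unpublished manuscript*

## Abstract

An auctioneer repeatedly fills one slot, either with one of $n$ ads whose values it is still learning or with a competitor whose bid is drawn afresh in each period. We determine the complexity of maximizing discounted efficiency when the ads are independent, each is given as a finite Markov chain with nonnegative rewards, and the competing bid has finite support. A constant competing bid gives a classical bandit problem, which Gittins indices solve. For every other distribution, we show that the optimal efficiency is PSPACE-hard to compute, even to inverse-polynomial accuracy and even if two impressions reveal an ad's value. We then show that a strategy with at least $1-\varepsilon$ times the optimal efficiency can be found in time $f(\varepsilon)$ times a fixed polynomial in the input length. The function $f$ is very large, but it does not depend on the ads, the bids, or the discount factor.

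**Keywords:** Approximation schemes, Auctions, Computational complexity, Explore/exploit, Gittins index

## 1. Introduction

An advertising platform learns the expected value of an impression of an ad, its eCPM, only by showing the ad. It should therefore sometimes rank an uncertain ad above a competitor that currently looks better. The cost of doing so changes from one auction to the next, so the platform must decide both which ad to learn about and how long to wait for a cheap opportunity.

Hummel and McAfee (2016) model this situation with discounted payoffs and a random competing bid. For one uncertain ad, they show that the optimal bid is the expected eCPM plus a value of learning, which they evaluate for ads with many past impressions. Their Section 9 shows that bids of the same form are optimal when several uncertain ads enter the same auction. These bids, however, are defined by a dynamic program over the joint state of all the ads, which has exponential size. This leaves open whether a platform with many new ads can actually rank them optimally, or nearly so.

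We answer both questions for independent ads given as finite Markov chains and competing bids with finite support. For exact optimality there is a dichotomy. If the competing bid is constant, the index theorem of Gittins (1979) applies. If it has any other fixed distribution, such as a fair coin toss between two values, then computing the optimal efficiency is PSPACE-hard, and so is computing the highest bid in the formula of Hummel and McAfee. The hardness persists at inverse-polynomial accuracy.

Our main result is that any fixed accuracy can nevertheless be reached in polynomial time. We give an efficient polynomial-time approximation scheme: it achieves a fraction $1-\varepsilon$ of the optimal efficiency, and the degree of its running time does not depend on $\varepsilon$. By the first result, the dependence on $1/\varepsilon$ cannot be made polynomial unless PSPACE collapses to randomized polynomial time.

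The difficulty is that an optimal strategy may interrupt and resume each ad arbitrarily often, in response to everything it has learned about the others. Two ideas remove this difficulty. First, we place random cuts along each ad's history in such a way that every strategy can be made to interrupt ads only a bounded number of times. Second, we show that the resulting pieces can be replaced by pieces from a bounded catalogue, however small each piece is on its own.

The closest algorithmic results are the approximation schemes for adaptive stochastic problems of Bhalgat et al. (2011), Li and Yuan (2013), Fu et al. (2018), and Segev and Singla (2021), and those for Pandora's problem with optional inspection of Fu et al. (2023) and Beyhaghi and Cai (2023). We borrow from this literature the idea of replacing a small object by a lottery with the same mean. In those problems, an item's uncertainty is resolved in a single action. For bandit problems without an index theorem whose arms can be resumed many times, the general guarantees known to us are constant factors (Guha and Munagala, 2013; Ma, 2018). Our problem is a bandit superprocess in the sense of Whittle (1980), whose retirement option we use. Scully and Terenin (2025) survey this class.

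On the side of hardness, Papadimitriou and Tsitsiklis (1999) prove that restless bandits are PSPACE-hard, and Fu et al. (2023) prove that Pandora's problem with optional inspection is NP-hard. Our ads do not change while they wait, and the auctioneer has no control over how they change when shown. Our reduction starts from games against nature (Papadimitriou, 1985).

Finally, a statistical literature gives conditions under which random covariates make greedy play asymptotically or approximately optimal (Woodroofe, 1979; Sarkar, 1991; Bastani et al., 2021). Our guarantee is instead relative to the optimal strategy for the given priors and discount factor, and it also covers instances in which exploration produces most of the value.

## 2. The Model

There are $n$ uncertain ads. Ad $i$ is a finite Markov chain with a given initial state, and different ads have disjoint state spaces. Showing an ad in state $s$ yields a reward $r(s)\ge0$ and moves the ad to a random successor $s'$. Transitions are independent across ads and are observed. An ad that is not shown keeps its state.

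We call an ad *Bayesian* if $r(s)=E[r(s')\mid s]$, as holds when $s$ is the auctioneer's information and $r(s)$ is the posterior mean of the eCPM. We call it *acyclic* if only absorbing states can be revisited. The approximation scheme needs neither property.

In each period $t=0,1,\dots$, the auctioneer observes a competing bid $y_t\ge0$, drawn independently from a distribution $F$ with finite support and mean $\bar y$. It then shows one uncertain ad, or shows the competitor and receives $y_t$. Its payoff is $(1-\delta)$ times the expected discounted sum of rewards, where $\delta\in(0,1)$. The optimal payoff is $v^*$. All data are rational and written in binary, and $L$ is the length of the input.

## 3. Dynamic Programming Problem

Let $v(\mathbf s)$ be the optimal payoff from the joint state $\mathbf s$, and let $E_iv$ be its expectation after ad $i$ is shown. The highest bid in the formula of Hummel and McAfee is

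$$z(\mathbf s)=\max_i\Big\{r(s_i)+\frac{\delta}{1-\delta}\big(E_iv-v(\mathbf s)\big)\Big\}.$$

We describe bids by their chance of winning. Write $y_t=F^{-1}(\upsilon_t)$ with $\upsilon_t$ uniform on $[0,1]$, randomizing at atoms. A *step* with *pace* $q$ consists of choosing an ad, showing the competitor until $\upsilon_t\le q$, and then showing the chosen ad once. Define

$$Y(q)=\int_q^1F^{-1}(u)\,du,\qquad g(q,r)=Y(q)+qr,\qquad a(q)=\frac{1-\delta}{1-\delta+\delta q}.$$

Summing a geometric series shows that a step with reward $r$ and continuation value $w$ is worth $a(q)g(q,r)+(1-a(q))w$. Note that $1-\delta\le a(q)\le(1-\delta)/q$.

A *$Q$-strategy* chooses a sequence of steps with paces in a set $Q$, using the observed transitions and private coins. If its steps have paces $q_k$ and rewards $r_k$, its payoff is

$$E\sum_k a(q_k)\,g(q_k,r_k)\prod_{l<k}(1-a(q_l)).\tag{1}$$

**Lemma 1** *(i) The value function satisfies*

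$$v(\mathbf s)=E\max\{y,z(\mathbf s)\}=\max_{i,\;q\in[0,1]}\big\{a(q)g(q,r(s_i))+(1-a(q))E_iv\big\}.\tag{2}$$

*(ii) If every reward is at least $r_0$, then $z(\mathbf s)\ge r_0$ for all $\mathbf s$.*

*(iii) For $0<\varepsilon<1$, let $Q_\varepsilon$ consist of $\varepsilon$ and the values of $F$ above $\varepsilon$. Some $Q_\varepsilon$-strategy earns at least $v^*-\varepsilon\bar y$.*

Proofs are collected in Appendix A. Part (i) restates the dynamic program of Hummel and McAfee. It shows that the auctioneer effectively chooses its own discount factor $1-a(q)$. The best choice depends on the value of the whole system, and this is what ties the ads together.

## 4. Complexity of Optimal Ranking

**Theorem 2** *Fix $F$. If $F$ is a point mass, then $v^*$ and an optimal strategy can be computed in polynomial time. Otherwise:*

*(i) Deciding whether $v^*$ is at least a given rational number is PSPACE-complete for acyclic ads.*

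*(ii) For some constant $c$, approximating $v^*$ within a factor $1\pm n^{-c}$ is PSPACE-hard.*

*Both hardness statements hold with $\delta=1-1/n$ and Bayesian ads whose eCPMs are known exactly after two impressions.*

In the hard instances, the auctioneer's bid falls steadily as long as it has not found an outstanding ad. At one particular step the bid crosses an atom of $F$. Information gathered before that step has extra value, because it shows on which side of the atom the bid belongs. Choosing which information to gather by then is as hard as playing an arbitrary game against nature.

**Corollary 3** *Suppose $F$ is not a point mass. Computing $z$ at the initial state is PSPACE-hard. Unless $\mathrm{BPP}=\mathrm{PSPACE}$, no algorithm earns $(1-\varepsilon)v^*$ on all instances and for all $\varepsilon$ while spending time polynomial in $L$, $1/\varepsilon$, and $t$ on the first $t$ auctions.*

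## 5. Strategies with Few Decisions per Ad

We now build the approximation scheme. In this section and the next, $1/\varepsilon\ge2$ is an integer, $Q\subset[\varepsilon,1]$ is a finite set included in the input, and $\bar y$ and all rewards are at most one. Let $w^*$ be the best payoff of a $Q$-strategy. Put

$$\theta=\min\Big\{1,\frac{1-\delta}{\varepsilon^2}\Big\},\qquad \alpha(q)=\frac{a(q)}\theta,\qquad M=\varepsilon^{-3},\qquad H=\frac{5M}\varepsilon.$$

Then $\varepsilon^2\le\alpha(q)\le1$ on $Q$, and $\alpha(q)\le\varepsilon$ if $\theta<1$.

We first concentrate the payoff on a few steps. In the *tick game*, each step is independently a *tick* with probability $\theta$. A tick in state $s$ carries a *mark* $c\in\{0,1\}$ with mean $r(s)$, independent of the transition. It ends the game with probability $\alpha(q)$, in which case the auctioneer is paid $g(q,c)$. The auctioneer sees ticks and marks, and may quit with payment zero. Averaged over the coins that end the game, the payoff is

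$$\sum_k\alpha(q_k)\,g(q_k,c_k)\prod_{l<k}(1-\alpha(q_l))\in[0,2],\tag{3}$$

where $k$ now counts ticks. The game survives $M$ ticks with probability at most $(1-\varepsilon^2)^M\le\varepsilon$.

Each step ends the tick game with probability $a(q)$ and expected payment $g(q,r(s))$, just as in (1). Hence the tick game has value $w^*$. Any strategy for it gives a $Q$-strategy with at least the same payoff: draw ticks and marks privately from their law given that the game continues, and act arbitrarily after quitting.

We regard each ad's states, ticks, and marks as written in advance on a *tape*. Given a set $C$ of states, an ad is *live* until it is first outside $C$. The *mass* of $C$ is $\sum_iE\min\{M,Z_i\}$, where $Z_i$ counts the ticks on the live part of tape $i$.

**Lemma 4** *In time polynomial in $L$ and $1/\varepsilon$, one can find a set $C$ of mass at most $H$ such that some strategy showing only live ads earns at least $w^*-5\varepsilon$.*

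**Lemma 5** *Some strategy that shows only live ads, quits after $M$ ticks, and changes its pace only immediately after a tick earns at least $w^*-12\varepsilon$.*

From now on, an ad also ceases to be live after $M$ ticks of its own. Its extended state $x$ includes its tick count. Let $h(x)$ be its expected number of remaining live ticks, so that $h(x)=\theta+E\,h(x')$ at live states and $h=0$ otherwise. Set

$$\gamma=\frac{\varepsilon}{(M+1)H},\qquad J=\gamma^{-2}+M.$$

Before each step at a live state $x$, toss a coin. With probability

$$\pi(x)=\frac{\gamma h(x)}{\gamma h(x)+(1-\gamma)\theta}\tag{4}$$

take the step. Otherwise declare a *cut*; the coin is tossed again when the ad is next used. A *run* shows one ad at a fixed pace until there is a cut, there is a tick, or the ad ceases to be live. A run may be empty.

**Lemma 6** *From every state $x$, the expected number of live ticks before the next cut is exactly $\gamma h(x)$. Some strategy consisting of at most $J$ uninterrupted runs of each ad earns at least $w^*-14\varepsilon$.*

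The exact identity does two jobs. Wherever a strategy wants to interrupt an ad, continuing to the next cut uses only a fraction $\gamma$ of what remains. Yet each cut removes that same fraction in expectation, so boundedly many runs nearly exhaust the ad. Rule (4) is a randomized relative of the multiplicative decomposition of a supermartingale (Itô and Watanabe, 1965).

## 6. Reducing the Number of Kinds of Ads

A *ticket* of level $j\in\{1,\dots,J\}$ is a probability distribution over outcomes. An outcome consists of at most one mark and at most one ticket of level $j-1$, and there are no tickets of level zero. An outcome with neither is *blank*.

In a *ticket game*, the auctioneer holds a collection of tickets. It repeatedly plays one at a pace in $Q$, giving it up in exchange for its outcome, and it may quit at any time. The payoff is (3), with $k$ counting marks. The *mass* of a ticket is the expected number of marks from playing it and all its descendants.

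The strategies in Lemma 6 define a ticket game $\mathcal G$. A ticket is a live extended state together with the number of runs left, and its distribution is found by solving a linear system. By the Markov property, nothing else seen during a run affects the optimal value. Thus $\mathcal G$ has value at least $w^*-14\varepsilon$, and its initial tickets have total mass at most $H$. Every strategy for $\mathcal G$ is a strategy for the tick game.

Below, $f$ denotes a computable function that may change from one statement to the next.

**Lemma 7** *There is a computable $R(\varepsilon)$ for which one can construct a ticket game $\mathcal G'$, with independent random initial tickets, such that:*

*(i) At most $R$ distinct tickets occur in $\mathcal G'$, and the initial collection has more than $R$ tickets with probability at most $\varepsilon$.*

*(ii) The value of $\mathcal G'$ is at least the value of $\mathcal G$ minus $4\varepsilon$.*

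*(iii) Every strategy for $\mathcal G'$ can be simulated in $\mathcal G$ with loss at most $4\varepsilon$.*

*The construction and the overhead of the simulation take time $f(\varepsilon)L^{O(1)}$.*

Tickets that are almost surely blank cannot simply be rounded away, since together they may carry all the value. The proof treats them as a stock. Blank outcomes cost nothing, so one such ticket can be imitated exactly by others with the same conditional outcome distribution. The only error comes from running out of stock, and a martingale bound makes this error small.

## 7. Performance Guarantees

Solving $\mathcal G'$ by backward induction gives an additive guarantee.

**Theorem 8** *Under the assumptions of Section 5, one can compute in time $f(\varepsilon)L^{O(1)}$ a number within $24\varepsilon$ of $w^*$ and a $Q$-strategy that earns at least $w^*-24\varepsilon$.*

An additive guarantee is weak when rare ads have eCPMs far above $v^*$, and these are the ads most worth searching for. We handle them by moving their excess rewards to earlier states with a potential function, as in Ng et al. (1999). This gives the main result.

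**Theorem 9** *For every instance of the model in Section 2 and every $\varepsilon>0$, one can deterministically compute in time $f(\varepsilon)L^{O(1)}$ a number within a factor $1\pm\varepsilon$ of $v^*$ and a randomized strategy with payoff at least $(1-\varepsilon)v^*$. Given coins with rational biases, the strategy handles the first $t$ auctions in time $f(\varepsilon)(L+t)^{O(1)}$. The exponents are absolute constants.*

The theorem also applies to ads with beta priors and Bernoulli clicks, in time polynomial in the input length and $1/(1-\delta)$ for each fixed $\varepsilon$. For Bayesian ads, the expected reward in any period is at most $\bar y+\sum_ir(s_i)\le(n+1)v^*$, where the $s_i$ are the initial states. One may therefore freeze each posterior after $k=O(\log(n/\varepsilon)/(1-\delta))$ impressions, leaving $O(k^2)$ states per ad. A continuous bid distribution can be rounded, because changing the bids by $\Delta$ in expected absolute value changes payoffs by at most $\Delta$.

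## 8. Conclusion

Random competition gives an auctioneer cheap opportunities to learn, but it also links decisions about ads that are otherwise independent. In the finite model studied here, any randomness in the competing bid turns a polynomial-time problem into a PSPACE-hard one. At each fixed accuracy, however, every instance reduces to a game with a bounded number of states.

Two limitations remain. Our bound on $f$ is a tower of exponentials whose height is polynomial in $1/\varepsilon$, so the scheme settles approximability without providing a practical ranking rule. Our hard instances also use signals richer than a click, and we do not determine the exact complexity for beta priors with Bernoulli clicks.

## Appendix A. Proofs of Theorems

**Proof of Lemma 1:** Given the current bid $y$, the optimal value is $\delta v(\mathbf s)+(1-\delta)\max\{y,z(\mathbf s)\}$. Taking expectations gives $v=E\max\{y,z\}=\max_q\{Y(q)+qz\}$, with maximizer $q=F(z)$. Substituting the definition of $z$ and solving for $v$ gives (2).

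If all rewards are at least $r_0$, then $v\ge v_0:=E\max\{y,r_0\}$ in every state. If $v(\mathbf s)>v_0$, then $z(\mathbf s)>r_0$ by (2). If $v(\mathbf s)=v_0$, then $E_iv\ge v(\mathbf s)$, and again $z(\mathbf s)\ge r_0$.

For (iii), choose an ad attaining $z$ and use pace $\max\{F(z),\varepsilon\}$. Since $z\ge0$ and $Y(\varepsilon)\ge(1-\varepsilon)\bar y$, the quantity $Y(q)+qz$ is within $\varepsilon\bar y$ of its maximum. This strategy falls short of the Bellman equation by at most $(1-\delta)\varepsilon\bar y$ per period, so it loses at most $\varepsilon\bar y$ in total. ■

**Proof of Theorem 2:** A constant competitor is one more arm of a discounted bandit. The first assertion thus follows from the optimality of Gittins indices and from Whittle's (1980) formula for the value, both of which can be evaluated in polynomial time for finite chains.

For acyclic ads, evaluate (2) by depth-first recursion, using only pace zero and the values of $F$. An ad in an absorbing state $s$ contributes the option $E\max\{y,r(s)\}$. The depth and all bit lengths are polynomial, so the decision problem is in PSPACE.

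For hardness, we use the following consequence of Shamir's (1992) public-coin interactive proofs with perfect completeness. Given a CNF formula $\Theta$ in Boolean variables $x_1,b_1,\dots,x_N,b_N$, it is PSPACE-hard to distinguish whether

$$\max_{x_1}E_{b_1}\cdots\max_{x_N}E_{b_N}\,\Theta$$

equals $1$ or is at most $1/2$, where the $b_j$ are fair bits. To obtain this form, let the prover supply the verifier's computation at the end, check it by clauses, and insert dummy variables.

*Step 1: A probing game.* For each $j\le N$, form a *variable group* of four ads, one for each value of $x_j$ and each guess of $b_{j-1}$. The guess is unused when $j=1$. For each clause, form a group with one ad per literal. Let $T$ be the number of groups and $n>T$ the number of ads. By padding, assume that $n$ is large.

Probing an ad gives the signal $\bot$ with probability $\phi=1/(8T)$, and otherwise a fair bit. In variable group $j$, this bit plays the role of $b_j$. Two pairs (ad, bit) with distinct ads *conflict* in three cases:

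- the ads belong to the same group;
- one ad is in variable group $j$, the other is in group $j-1$, and the guess of the former differs from the bit of the latter;
- one ad represents a literal that the other pair falsifies.

A player adaptively probes $T$ distinct ads and wins if it sees no $\bot$ and no conflict. If the formula has value $1$, the player wins with probability at least $7/8$ by probing the variable groups in order and then a true literal of each clause.

Suppose the value is at most $1/2$. Let $\mathcal E$ be the event that some variable group $j\ge2$ is probed while group $j-1$ is still unprobed. After the first such probe, winning requires a later fair bit to match the guess, so $\Pr(\text{win},\mathcal E)\le\Pr(\mathcal E)/2$. Until $\mathcal E$ occurs, the player follows a legal randomized strategy for the formula, so $\Pr(\text{win},\mathcal E^c)\le\min\{1/2,1-\Pr(\mathcal E)\}$. The winning probability is therefore at most $3/4$.

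Let $\chi_{ib}$ equal $1$ if ad $i$ has shown bit $b$, equal $-(1-\phi)/(2\phi)$ if it has shown $\bot$, and equal $0$ otherwise, including when it is unprobed. As a function of the signal, $\chi_{ib}$ has mean zero. With $\Lambda=33n^4$, put

$$P=1-\sum_{\text{conflicts}}\chi_{ib}\chi_{i'b'}+\Lambda\Big(\sum_{i,b}\chi_{ib}-T\Big).$$

Each product involves two distinct ads, so $P$ is a martingale under every probing strategy. After $T$ probes without $\bot$, it equals one minus the number of conflicts seen. After $T$ probes with a $\bot$, it is at most $1+2n^2(4T)^2-\Lambda\le0$. Hence, after $T$ probes, $P^+$ is the indicator of a win.

*Step 2: Encoding $P$ in a maximum.* Let $\eta=n^{-4}$. We construct independent pairs (signal, $X_i$), with $X_i\in[0,\eta]$, having two properties. Each $X_i$ has the same conditional mean $\bar X$ given any signal. Moreover, for any set of revealed signals,

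$$E[\max_iX_i\mid\text{signals}]=\xi+\rho P,\tag{5}$$

where $0\le\xi\le2\eta$ and $\rho\ge n^{-O(1)}$.

Let $K$ be the number of possible conflicts plus $2n$. For $0\le k<K$, put $G_k=1-(K-k)/(nK)$. Let $X_i$ be a multiple of $\eta/K$ with

$$\Pr(X_i\le k\eta/K\mid\text{signal})=G_k+\tau e_{ik}.$$

Here $e_{ik}$ is a mean-zero function of the signal, read as zero for an unprobed ad, and $\tau\le1$ is chosen below.

Give each conflict $\{(i,b),(i',b')\}$ its own index $k$, and set $e_{ik}=\chi_{ib}/G_k^{n-2}$ and $e_{i'k}=\chi_{i'b'}$. Give each ad $i$ two further indices of its own, and choose $e_{ik}$ at these two so that

$$\sum_ke_{ik}=0,\qquad \sum_kG_k^{n-1}e_{ik}=-\tau\Lambda(\chi_{i0}+\chi_{i1}).$$

All other $e_{ik}$ are zero. The numbers $G_k^{n-1}$ are bounded away from zero and differ by $\Omega(1/K)$. These equations therefore have solutions bounded by a polynomial in $n$, uniformly in $\tau\le1$. Choose an inverse-polynomial $\tau$ with $\tau|e_{ik}|\le1/(2nK)$ and $\tau^2\Lambda T\le1$. The displayed probabilities then form distribution functions.

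The first equation makes the conditional means equal. The second gives

$$E[\max_iX_i\mid\text{signals}]=\eta-\frac\eta K\sum_k\prod_i(G_k+\tau e_{ik})=\eta-\frac\eta K\sum_kG_k^n+\frac{\eta\tau^2}K(P-1+\Lambda T).$$

This is (5) with $\rho=\eta\tau^2/K$.

*Step 3: The ads.* Let $p=1/n$ and $\delta=1-p$. The first impression of ad $i$ reveals with probability $p$ that its eCPM is $1$, and otherwise reveals its signal. In the latter case, the second impression reveals with probability $p$ that the eCPM is $1$, and otherwise reveals that it is $X_i$. These coin tosses are independent of the signals and the $X_i$.

Rewards are posterior means. Thus the shortfall $1-r$ equals $\delta^2(1-\bar X)$ for a *fresh* ad, $\delta(1-\bar X)$ for a *signalled* ad, and $1-X_i$ for a *finished* ad.

Let $y_1>y_2$ be the two largest atoms of $F$, and let $\zeta=\Pr(y=y_1)$. For a number $d\in[0,1]$ chosen below, the actual instance replaces each reward $r$ by $y_1+(y_1-y_2)(r-1+d)$. This is at least $y_2$, so by Lemma 1 one of the paces $1-\zeta$ and $1$ is always optimal.

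We compute in the original scale, in which $y_1$ corresponds to $1-d$. For the loss $D=1-v$, equation (2) becomes

$$D(\mathbf s)=\Psi\Big(\min_i\big\{p(1-r(s_i))+\delta E_iD\big\}\Big),\qquad \Psi(I)=I-\kappa(I-d)^+,\tag{6}$$

where $\kappa=p\zeta/(1-\delta\zeta)$ is of order $1/n$. Constants may depend on $F$, but not on $d$. Call the expression in braces the *cost* of ad $i$. The loss is zero once some ad is known to have eCPM $1$, so we consider only states where this has not happened.

*Step 4: The order of play.* We claim that it is optimal to show all fresh ads, then all signalled ads, and only then a finished ad.

First replace every $X_i$ by zero in the rewards. With continuation loss $u$, a fresh ad costs $A(u)=p\delta^2+\delta^2u$, and a signalled ad costs $B(u)=p\delta+\delta^2u$. Let $I_\infty\ge p$ solve $I=p+\delta\Psi(I)$. Every loss is at most $\Psi(I_\infty)$. If some ad is unfinished, the least cost $I$ therefore satisfies

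$$I\le B(\Psi(I_\infty))=\delta I_\infty\le I_\infty-p^2.$$

A finished ad costs $p+\delta\Psi(I)$, which exceeds $I$ by at least $p(I_\infty-I)\ge p^3$.

Next, $B-A=p^2\delta$ and $\Psi$ is increasing and 1-Lipschitz, so for every $u$,

$$B(\Psi(A(u)))-A(\Psi(B(u)))\ge p^2\delta(1-\delta^2)\ge p^3\delta.$$

Use induction on the number of impressions needed to finish all ads. If a signalled ad is shown while a fresh one exists, the optimal continuation begins with a fresh ad. Exchanging these two steps saves at least $p^3\delta$.

Restoring the $X_i$ changes each reward by at most $\eta$. Since (6) is a $\delta$-contraction, it changes each cost by at most $\eta$. As $2\eta<p^3\delta$, the claim follows.

*Step 5: Placing the kink.* Let $I_t^0$ be the least cost after $t$ steps in this order when the $X_i$ are replaced by zero. We have $I^0_{2n}-I^0_{2n-1}\ge p^2$. Because $A\le B$, we also have

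$$I^0_{t+1}-I^0_t\ge\delta^2(1-\kappa)(I^0_{t+2}-I^0_{t+1}).$$

All consecutive differences are therefore $\Omega(n^{-2})$.

Define a reference sequence by

$$I_{2n}=p(1-\xi)+\delta\Psi(I_{2n}),\qquad I_t=p\ell_t+\delta^2\Psi(I_{t+1}),$$

where $\ell_t$ is the shortfall of a fresh ad for $t<n$ and of a signalled ad otherwise. The number $I_T\in[0,1]$ is continuous in $d$, so we can choose $d$ with $I_T=d$.

Both $I_t$ and every true least cost at step $t$ are within $2\eta$ of $I^0_t$. They therefore lie below $d$ for $t<T$ and above $d$ for $t>T$. In particular, $d$ solves the linear equation obtained by putting $\Psi(I)=(1-\kappa)I+\kappa d$ after step $T$. The coefficient of $d$ in $I_T$ is at most $\delta^2$, so $d$ is rational and computable in polynomial time.

Since $\Psi$ is affine on all costs arising after step $T$, backward induction and (5) show that the least cost at step $T$ is $d-\beta\rho P$, where

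$$\beta=\frac{p}{1-\delta(1-\kappa)}\big(\delta^2(1-\kappa)\big)^{2n-T}=\Omega(1).$$

The loss at that step is

$$\Psi(d-\beta\rho P)=d-(1-\kappa)\beta\rho P-\kappa\beta\rho P^+.$$

Before step $T$, $\Psi$ acts as the identity, and $E[P]$ does not depend on the strategy. Consequently

$$v=v_0+\delta^{2T}\kappa\beta\rho\,\max\Pr(\text{win})$$

for a rational $v_0$ computable in polynomial time. The gap between $7/8$ and $3/4$ becomes an inverse-polynomial gap in $v^*$. Since $v^*\le2y_1$, both hardness statements follow. ■

**Proof of Corollary 3:** By (2), $z$ determines $v^*$. For the second statement, run the supposed algorithm on the instances above, with $\varepsilon$ much smaller than the gap. Simulating $n^2$ auctions polynomially many times estimates its payoff accurately enough to decide the formula with bounded error. ■

**Proof of Lemma 4:** For $m\in\{0,\varepsilon,\dots,2\}$, solve by linear programming

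$$e(s,m)=\max\Big\{0,\ \max_{q\in Q}\big[a(q)(g(q,r(s))-m)+(1-a(q))E\,e(s',m)\big]\Big\}.$$

The sets $C_m=\{s:e(s,m)>0\}$ decrease in $m$, and $C_2$ is empty.

If $C_0$ has mass at most $4M/\varepsilon$, take $C=C_0$ and $m'=0$. Otherwise choose $m$ and $m'=m+\varepsilon$ such that the mass of $C_m$ exceeds $4M/\varepsilon$ and that of $C_{m'}$ does not. Switch the ads one at a time from $C_{m'}$ to $C_m$, stopping when the mass first exceeds $4M/\varepsilon$. Each switch adds at most $M$, so the resulting set $C$ has mass at most $H$. In both cases $C\supseteq C_{m'}$.

Let $W\ge m'$ be the value function when only live ads may be shown but the auctioneer may retire with payment $m'$. Consider

$$W+\sum_{i\text{ not live}}e(s_i,m').$$

This function satisfies the Bellman inequalities of the unrestricted game. For a step of a live ad, use the inequality for $W$ and the fact that $e(\cdot,m')=0$ where the ad first leaves $C$. For any other ad, use

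$$ag+(1-a)W\le W+a(g-m')$$

and the equation for $e$. The sum is initially zero, so $W\ge w^*$ at the initial state. This proves the lemma if $m'=0$.

Otherwise, replace retirement as follows. Take the live ads in turn, and show each until it leaves $C$. Use the paces attaining $e(\cdot,m_i)$, where $m_i\in\{m,m'\}$ is the level that defines $C$ for that ad. Since $e\ge0$, the expected payment is at least $m$ times the probability of ending the game. The replacement therefore loses at most $\varepsilon$ plus twice the probability that all ads leave $C$ before the game ends.

Let $Z=\sum_i\min\{M,Z_i\}$. By independence, $\operatorname{Var}Z\le M\,EZ$. Since $EZ>4M/\varepsilon$, Chebyshev's inequality gives $\Pr(Z<M)\le\varepsilon$. Surviving $M$ ticks also has probability at most $\varepsilon$. The total loss is at most $5\varepsilon$. ■

**Proof of Lemma 5:** Start from the strategy in Lemma 4. If $\theta=1$, every step is a tick and the pace requirement already holds.

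Suppose $\theta<1$. The tapes do not depend on the paces, so we may keep all choices of ads while changing the paces. Let $q_k$ be the original pace at tick $k$, and fix any $q_0\in Q$. Use pace $q_{k-1}$ from just after tick $k-1$ through tick $k$.

Put $w_k=\prod_{1\le l<k}(1-\alpha(q_l))$. The new survival probability before tick $k\ge2$ is at least $(1-\varepsilon)w_{k-1}\ge(1-\varepsilon)w_k$. Each term $w_k\alpha(q_k)Y(q_k)$ of (3) thus reappears one tick later with a factor of at least $1-\varepsilon$. The only exception is a possible last term, which is at most $\varepsilon$.

The coefficient of a mark is $\alpha(q)q=\varepsilon^2q/(1-\delta+\delta q)$. It lies in $[(1-\varepsilon)\varepsilon^2,\varepsilon^2]$, because $1-\delta<\varepsilon^2$ and $q\ge\varepsilon$. The new payoff is therefore at least $(1-\varepsilon)^2$ times the old payoff, minus $\varepsilon$. This is a loss of at most $5\varepsilon$.

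In either case, quitting after $M$ ticks loses at most $2\varepsilon$ more. ■

**Proof of Lemma 6:** The expected number $t(x)$ of live ticks before the next cut is the unique solution of

$$t(x)=\pi(x)\big(\theta+E\,t(x')\big),$$

with $t=0$ at states that are not live. By (4) and the equation for $h$, the function $\gamma h$ is a solution. Each cut therefore multiplies the expected number of remaining ticks by $1-\gamma$.

The first $J$ runs of an ad reach its cut number $\gamma^{-2}$ or exhaust the ad, since at most $M$ runs end in a tick. The probability that any tape has a live tick beyond its first $J$ runs is thus at most $(1-\gamma)^{1/\gamma^2}H\le\gamma H$.

Let $\sigma$ be the strategy in Lemma 5. We simulate it without showing it the cuts. When $\sigma$ requests a step already performed, give it the recorded result. Otherwise perform runs of the requested ad, at the current pace of $\sigma$, until that step has been performed. Generate any steps beyond an ad's first $J$ runs privately.

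Call a tick *early* if it has been performed but $\sigma$ has not yet reached it. Consider the moment when $\sigma$ reaches its $k$th tick, if it does, and let $x_i$ be its position on tape $i$. All early ticks of ad $i$ lie between $x_i$ and the next cut. Given the history of $\sigma$, the unread tapes and their cut coins have their original laws started from the $x_i$. Also, $\sum_ih(x_i)$ is a nonnegative supermartingale that starts at no more than $H$. Hence the probability of an early tick at this moment is at most $\gamma H$.

Outside an event of probability $(M+1)\gamma H=\varepsilon$, no tick is generated privately and no tick is early at any of these $M$ moments. The ticks of $\sigma$ are then the first ticks performed, in the same order. Moreover, the run containing tick $k$ starts after $\sigma$ has reached tick $k-1$, since otherwise tick $k$ would be early at that moment. The run therefore uses the pace that $\sigma$ uses at tick $k$. Any further ticks only add to (3), so the loss is at most $2\varepsilon$. ■

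**Proof of Lemma 7:** We process the levels $j=1,\dots,J$ in turn. We maintain three properties: the processed tickets belong to a catalogue of bounded size, each has mass at least some $\mu\in(0,1]$, and the expected total initial mass is at most $H$. The size bound and $\mu$ depend only on $\varepsilon$ and $j$. Initially the catalogue is empty and $\mu=1$.

Let $d$ bound the number of possible nonblank outcomes at level $j$. The *weight* $p$ of a level-$j$ ticket is its probability of a nonblank outcome, and its *color* is the conditional distribution of that outcome. Its mass is at least $p\mu$. Under any strategy, the expected total weight of all level-$j$ tickets ever held is therefore at most $W=H/\mu$.

Choose an integer $D\ge JWd/\varepsilon$ and let $N=(D+1)^d$. Then choose $\eta\le1/2$, with $1/\eta$ an integer, such that

$$W\eta+4N\sqrt{\eta W}\le\varepsilon/J.\tag{7}$$

*Step 1: Rounding.* For a ticket of weight $p$ and color $(\lambda_o)$, lower the probability of each nonblank outcome $o$ to $p\lfloor D\lambda_o\rfloor/D$. There are now at most $N$ colors. If the new weight exceeds $\eta$, round it down to a multiple of $\eta^2$, keeping the color. Assign all removed probability to the blank outcome, and delete tickets of weight zero.

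No mass increases, and each ticket changes by at most $p(d/D+\eta)$ in total variation. Under any strategy, the games before and after rounding can thus be coupled to agree except with probability $W(d/D+\eta)$.

*Step 2: Replacing light tickets.* Call a level-$j$ ticket *light* if its weight $p$ is now at most $\eta$. Whenever one is delivered, initially or as an outcome, toss a coin. With probability $p/\eta$, deliver instead the ticket of the same color and weight $\eta$. Otherwise deliver no ticket. This preserves expected weights and masses. At most $N/\eta^2$ distinct level-$j$ tickets remain, each of mass at least $\eta\mu$, so the three properties are maintained.

We show that the games before and after this replacement can each simulate the other. A player of the former can toss the replacement coins privately. A player of the latter can privately sample the replaced ticket from its conditional law given the observed outcome. In either direction, we may therefore run an *actual* and a *simulated* game together, sharing all tickets except the light ones.

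Suppose the simulated strategy plays a light ticket of weight $p$. Set a target $u=p$, and repeat the following at the same pace.

1. Take an actual light ticket of the same color, and let $p'$ be its weight. If none is held, make a *counterfeit* of weight $p'=u$, whose outcome is drawn privately.
2. If $p'\ge u$, play the ticket with probability $u/p'$, and stop.
3. If $p'<u$, play it. Stop if the outcome is nonblank. Otherwise replace $u$ by $(u-p')/(1-p')$ and repeat.

Report the nonblank outcome to the simulated strategy, or a blank if there was none. By induction on the number of tickets held, a nonblank outcome has probability exactly $p$, and it has the correct color. The two games therefore have the same marks and paces unless a counterfeit is nonblank, in which case we quit.

Let $S$ be the total weight played in one such procedure, counterfeits included. At most one outcome is nonblank, so $ES=p$. The tickets played under item 3 satisfy $\prod(1-p')\ge1-p$, so their weights sum to at most $-\log(1-\eta)\le2\eta$. Hence $S\le3\eta$ and $\operatorname{Var}S\le3\eta p$.

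For a fixed color, define the cumulative quantity

$$\begin{aligned}X={}&(\text{actual and counterfeit weight played})-(\text{simulated weight played})\\&+(\text{simulated weight delivered})-(\text{actual weight delivered}),\end{aligned}$$

counting light tickets only. Update $X$ after each completed procedure and each replacement coin. It is a martingale. A procedure contributes variance at most $3\eta p$, and a coin contributes at most $\eta p$. Its final second moment is therefore at most $4\eta W$, and Doob's inequality gives $E\sup|X|\le4\sqrt{\eta W}$.

When a counterfeit is used, all actual light tickets of that color delivered so far have been played. The simulated weight played never exceeds the simulated weight delivered. Thus the total counterfeit weight of that color is at most $\sup X$. The probability that any counterfeit is nonblank is at most the expected total counterfeit weight, and hence at most $4N\sqrt{\eta W}$.

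*Step 3: Combining the levels.* Payoffs lie in $[0,2]$. By (7) and the choice of $D$, processing one level loses at most $4\varepsilon/J$ in either direction. Composing the simulations proves (ii) and (iii).

At the end, every ticket has mass at least some $\mu(\varepsilon)>0$. The expected number of initial tickets is at most $H/\mu(\varepsilon)$, and Markov's inequality gives (i).

Write all probabilities at a level over a common denominator. Processing the level multiplies the next level's denominator by this one and by a number depending only on $\varepsilon$. Bit lengths therefore remain $f(\varepsilon)L^{O(1)}$. Each of the simulated games has at most $nJ$ plays, which gives the time bounds. ■

**Proof of Theorem 8:** In $\mathcal G'$, the number of tickets held never increases, and the sum of their levels falls with each play. Solve the game by backward induction on all collections of at most $R$ tickets, and quit if the initial collection is larger. The payoff $\hat w$ of this strategy can be computed by convolving the laws of the initial tickets, keeping only collections of size at most $R$.

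By Lemmas 6 and 7,

$$\hat w\ge w^*-14\varepsilon-4\varepsilon-2\varepsilon.$$

The simulation in Lemma 7 yields a $Q$-strategy earning at least $\hat w-4\varepsilon\ge w^*-24\varepsilon$. This also shows that $\hat w\le w^*+4\varepsilon$. ■

**Proof of Theorem 9:** We obtain relative error $O(\varepsilon)$, which suffices. Assume that $1/\varepsilon\ge2$ is an integer and that some positive reward is reachable, since otherwise $v^*=\bar y$.

*Step 1: Capping rewards.* For $B\ge0$, define

$$u(s)=\max\{0,\,(1-\delta)(r(s)-B)+\delta E\,u(s')\},\qquad \tilde r(s)=r(s)+\frac{\delta E\,u(s')-u(s)}{1-\delta}.$$

Call $s$ *hot* if $u(s)>0$ and *cold* otherwise. Then $\tilde r=B$ at hot states and $0\le r\le\tilde r\le B$ at cold states. Let $U=U(B)$ be the sum of $u$ over the initial states. Write $\Pi$ and $\tilde\Pi$ for a strategy's payoffs under $r$ and $\tilde r$. Telescoping $\delta^t\sum_iu(s_{i,t})$ gives

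$$\Pi=\tilde\Pi+U-(1-\delta)E\sum_t\delta^t\sum_{i\text{ not shown at }t}u(s_{i,t}).\tag{8}$$

If $\tilde v^*$ is the optimum under $\tilde r$, it follows that

$$v^*\le\tilde v^*+U\le\bar y+B+U.\tag{9}$$

Call a strategy *eager* if it first shows each initially hot ad at pace one until it is cold, and afterwards does the same immediately whenever an ad turns hot. Let $\tau\le\infty$ be the length of the opening phase, and put $\omega=1-E\delta^\tau$. For an eager strategy, the subtracted term in (8) arises only in the opening phase and is at most $\omega U$. Also $\tilde\Pi\ge\omega B$. Hence

$$v^*\ge\Pi\ge\tilde\Pi+(1-\omega)U\ge\omega B+(1-\omega)U.\tag{10}$$

*Step 2: Choosing the cap.* Start with $m$ equal to the largest reward, and halve it until $U(m/2)\ge m/2$. This takes polynomially many trials, because $U(m)\ge U(0)-nm$ and $U(0)\ge2^{-L^{O(1)}}$. At the end, $U(m)\le m$.

By (9), (10), and $v^*\ge\bar y$, the number $\hat v=\bar y+2m$ satisfies $v^*\le\hat v\le5v^*$. Fix $B=\hat v/\varepsilon^2$. Then (10) gives $\omega\le\varepsilon^2$.

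*Step 3: Making a strategy eager.* Let $\sigma$ be a $Q_\varepsilon$-strategy. Define an eager strategy $\sigma'$ that performs the cold steps of $\sigma$ in the same order and at the same paces. It performs hot steps as soon as they become available, and it reports their recorded results when $\sigma$ requests them.

We compare the sums (1) under $\tilde r$ along each realization. Put $G=B+\bar y/\varepsilon\le(1+\varepsilon)B$. Every value of $g$ is at most $G$. Make three changes to the sequence of steps of $\sigma$.

First, give every hot step the parameters $a=1-\delta$ and $g=G$. This cannot lower the sum, since $a(q)g(q,B)\le(1-\delta)G$ and $1-a(q)\le\delta$.

Second, move and insert hot steps to obtain the order used by $\sigma'$. Both sequences are infinite, so in each the coefficients of the values $g$ sum to one. The sum (1) thus equals $G$ minus the weighted sum of $G-g$ over cold steps. Each cold step is now preceded by at least as many hot steps as before, or is never reached. Its weight cannot rise, so the sum cannot fall.

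Third, replace $G$ by $B$ in the hot steps. This gives the payoff of $\sigma'$ and retains at least a fraction $B/G\ge1-\varepsilon$ of the sum. Together with (10), we obtain

$$\Pi(\sigma')\ge(1-\varepsilon)\big(\tilde\Pi(\sigma)+U\big).\tag{11}$$

*Step 4: Applying the additive scheme.* Let $\tilde w^*$ be the best payoff of a $Q_\varepsilon$-strategy under $\tilde r$. By Lemma 1(iii), (9), and (11),

$$(1-\varepsilon)v^*\le\tilde w^*+U\le\frac{v^*}{1-\varepsilon}.$$

Divide $\tilde r$ and the competing bids by $B$, and apply Theorem 8 with pace set $Q_\varepsilon$ and accuracy $\varepsilon^3$. In the original units, its error is at most $24\varepsilon^3B\le120\varepsilon v^*$. Adding $U$ to its estimate approximates $v^*$ with relative error $O(\varepsilon)$. By (11), the eager version of its strategy earns at least $(1-122\varepsilon)v^*$.

Beyond the simulations in Lemma 7, this strategy only tosses coins with precomputed biases and replays each recorded step at most once. This gives the stated execution time. ■
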